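# Compression-based Acquisition without Nearest-Codeword Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compression-based gradient descent recovers a signal in $\mathbb R^n$ from about $80nr$ Gaussian measurements, provided that a rate-$r$ code maps every input to its nearest codeword. We remove the nearest-codeword requirement. If a code spends $\ell(w)$ bits on an input $w$, its *score* is $2^{\ell(w)/n}$ times its error on $w$. We assume only that the score is at most a known multiple $K$ of the distance from $w$ to the signal, up to a tolerance $\delta$. Let $d=n(1-K^{-2})$. For a fixed bounded signal and large $d$, we give a randomized algorithm that evaluates polynomially many scores and works with any number of Gaussian measurements above $(1+\epsilon)n(1-K^{-4})$. Its error is $O_\epsilon(\delta)$, plus an explicit noise term, plus a term exponentially small in $d$. Conversely, if $d\gg\log n$, every black-box algorithm with at most $(1-\epsilon)d$ measurements needs $e^{\Omega(d)}$ calls for some such code. The two thresholds differ by the factor $1+K^{-2}<2$.

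## I. Introduction

Compressed sensing (CS) seeks a signal $x\in\mathbb R^n$ from measurements $y=Ax+z$, where $A\in\mathbb R^{m\times n}$ and $z$ is noise. A compression code for a class of signals records what those signals have in common, so it can serve as the signal model. Decoders built on this idea first used exhaustive search [3], [4].

Beygi, Jalali, Maleki and Mitra [1] replaced the search by an efficient iteration, compression-based gradient descent (C-GD). Let $A$ have i.i.d. $\mathcal N(0,\sigma_a^2/n)$ entries and let $z$ have i.i.d. $\mathcal N(0,\sigma_z^2)$ entries. For a code of rate $r$ and distortion $\delta$, their theorem asks for $m\ge80(1+\epsilon)nr$. It bounds the limiting distance to the codeword of $x$, divided by $\sqrt n$, by

$$20\Big(2+\sqrt{\tfrac nm}\Big)^2\frac{\delta}{\sqrt n}+10\frac{\sigma_z}{\sigma_a}\sqrt{\frac{8(1+\epsilon)nr}{m}}.\tag{1}$$

The proof assumes that encoding followed by decoding is the exact projection onto the codebook [2, Assumption 1]. An additive error in the projection is also allowed [2, Theorem 3].

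Other analyses need similar access to the model. The bounds of Oymak, Recht and Soltanolkotabi [5] use exact projections. Golbabaee and Davies [6, Theorem 2] allow a codeword within a factor $\kappa$ of the smallest distance, but their hypotheses force $\kappa<\sqrt2$. Hegde, Indyk and Schmidt [7] allow any $\kappa$ for structured sparsity, given a second, "head approximation" oracle. Message passing [8] requires a denoiser.

This raises a question: is it enough that the code compresses noisy versions of the signal reasonably well? We show that it is. Our algorithm, *compression-based noise resampling* (C-NR), reads a single number from each call to the code. For a rate-$r$ code with a $\kappa$-approximate encoder, its threshold is $n(1-\kappa^{-4}2^{-4r})$. This is below $n$ for every $\kappa$ and $r$, and below $2.78\,nr$ when $\kappa=1$. Variable-length codes are covered as well.

As in [1], the guarantee is for a fixed signal. C-NR makes many more calls than C-GD, although only polynomially many, and its number of rounds is limited as stated in Theorem 1.

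Two ingredients come from earlier work. We reuse $A$ through Gaussian conditioning [9], [10] and orthogonalization [11], as in the theory of message passing. We steer a random process using sampled conditional probabilities, as in computational concentration of measure [12]; the projected Gaussian steps also resemble those of [13]. The new step is to turn this steering into a signal estimator, and to bound its progress by the incompressibility of noise.

## II. Compression-based Noise Resampling

Norms of vectors are Euclidean, and $P_U$ is the orthogonal projection onto $U$. The matrix $A$ and the noise $z$ are distributed as above and are independent. The signal and the code are fixed.

### A. Codes

A code has a measurable encoder $f$ from $\mathbb R^n$ to a countable index set, a decoder $g$, and index lengths $\ell_i$ with $\sum_i2^{-\ell_i}\le1$. Write $\ell(w)=\ell_{f(w)}$, so that a rate-$r$ code has $\ell\equiv nr$. The *score* of $w$ is

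$$D(w)=2^{\ell(w)/n}\,\|w-g(f(w))\|.$$

**Assumption 1.** We have $\|x\|\le R$, and there is $\tilde x$ with $\|\tilde x-x\|\le\delta$ such that

$$D(w)^2\le K^2\big(\|w-\tilde x\|^2+\delta^2\big)\qquad\text{whenever }\|w-x\|\le\sqrt n\,R .$$

Here $K>1$. We put

$$d=n(1-K^{-2}),\qquad m_*=n(1-K^{-4})=d\,(2-d/n).$$

Two kinds of codes illustrate the assumption.

1. Call an encoder *$\kappa$-approximate* if $\|w-g(f(w))\|$ is always at most $\kappa$ times the distance from $w$ to the codebook. A rate-$r$ code with such an encoder, and with a codeword within $\delta$ of $x$, has $K=\kappa2^r$. The setting of [1] is $\kappa=1$.
2. A variable-length code qualifies if, on the ball in Assumption 1, it has error at most $\delta$ and uses at most $n\log_2K+\frac n2\log_2(1+\|w-x\|^2/\delta^2)$ bits. Here $g\circ f$ is almost the identity, so it removes almost no noise.

### B. The algorithm

Pure noise has a high score. C-NR takes a noisy observation of $x$ and replaces a few of its components by fresh noise, chosen so that the score stays high. Points near $x$ have low scores, so the discarded components must contain signal. They are added to a growing subspace in which $x$ is estimated.

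**Parameters.** The inputs are $A,y,K,R,\epsilon$ and a number of rounds $k$. Rescale so that $A$ has $\mathcal N(0,1)$ entries and the noise variance is $\sigma^2=n\sigma_z^2/\sigma_a^2$. Let $\gamma=\epsilon/200$, and let $\eta\le\gamma/2$ be a sufficiently small positive constant depending only on $\gamma$. Set

$$\tau_j=(1+\gamma^2)^j\frac{\gamma d}{R^2},\qquad \Delta_j=\tau_{j+1}-\tau_j=\gamma^2\tau_j,\qquad M=(1+15\gamma)m_*,$$

$$L=\Big\lceil\frac{\ln(1/\gamma)}{\ln(1+\gamma^2)}\Big\rceil,\qquad N=\big\lceil(48nkL^2/\eta)^2\big\rceil .$$

Note that $d\le M\le3d$. Split the data into $(A_1,y_1)$ with $m_1$ rows and $(A_2,y_2)$ with $m_2=\lceil\gamma m\rceil$ rows.

**Observations.** The algorithm builds subspaces $\{0\}=U_0\subset U_1\subset\cdots$ by adding orthonormal vectors $h_1,h_2,\dots$. Its estimates are

$$x^j=\arg\min_{u\in U_j}\|y_2-A_2u\| .$$

Let $q_0,q_1,\dots$ be the Gram–Schmidt orthonormalization of $y_1,A_1h_1,A_1h_2,\dots$. Define $q_0',q_1',\dots$ in the same way from the second block. Write $q_l'$ as a combination of $y_2,A_2h_1,\dots,A_2h_l$, and let $\hat\theta_l$ be $\sqrt{m_1m_2}$ times the coefficient of $y_2$. If Gram–Schmidt breaks down, return the least-squares estimate on the current subspace.

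Form a path $Y$ in $\mathbb R^n$ by concatenating Brownian bridges. Segment $l$ has duration $\hat\theta_l^2$ and total increment $\hat\theta_lA_1^Tq_l$. Segment $0$ is created at the start, and segment $l$ is created when $h_l$ is added. Let $T_j$ be the total duration when the subspace is $U_j$.

**Probes.** Call $t\le k$ a *horizon* if $\tau_t>d/R^2$. For each horizon, put $\nu_t=M/\tau_t$ and $F_t=0$. For $s=t-1,t-2,\dots$, define

$$F_s=F_{s+1}+\Delta_s\nu_{s+1}^2,\qquad \nu_s=\max\Big\{\nu_t+\frac{F_s}{(1+13\gamma)n},\ \frac{F_s}{(1+13\gamma)d}\Big\}.\tag{2}$$

Stop at the first index $s(t)$ with $\nu_s>M/\tau_s$. The dependence of $\nu$ and $F$ on $t$ is suppressed. Lemma 2 shows that $s(t)\ge1$ and $t-s(t)\le L$.

Round $j$ will produce vectors $W_j$ and $\xi_j$. For $s(t)\le s<t$, define the *probe*

$$w_{s,t}=x^s+\sum_{j=s}^{t-1}\frac{\sqrt{\Delta_j}\,\nu_{j+1}}{d}\,(W_j+\xi_j).$$

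It *raises an alarm* if $D(w_{s,t})\le e^{-\gamma d/(2n)}\|w_{s,t}-x^s\|$.

**Resampling.** This subroutine receives a subspace $H$, a vector $v\in H$, and at most $L^2$ functions $\Phi:H\to[0,1]$. Each $\Phi$ is accessed through unbiased $\{0,1\}$-valued estimates $\hat\Phi$. Below, $G$ and $G_i'$ are fresh standard Gaussian vectors in $H$.

Draw a Brownian bridge $B$ in $H$ with $B(0)=0$ and $B(1+\eta)=\sqrt{1+\eta}\,v$. Put

$$X_i=B\big(\tfrac iN\big)-B\big(\tfrac{i-1}N\big),\qquad \rho_i=\tfrac{N-i+1}{N},\qquad \Phi_i(w)=\mathbb E\,\Phi(w+\sqrt{\rho_i}\,G).$$

Start from $W^{(0)}=0$. At step $i=1,\dots,N$, estimate each gradient $\nabla\Phi_i(W^{(i-1)})$ by averaging $N$ independent copies of $\hat\Phi(W^{(i-1)}+\sqrt{\rho_i}G)\,G/\sqrt{\rho_i}$. Let $\Pi_i$ project onto the span of these estimates, and set

$$W^{(i)}=W^{(i-1)}+(I-\Pi_i)X_i+\Pi_iG_i'/\sqrt N .$$

Return $V=B(1)$ and $W=W^{(N)}$.

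**Round $j=0,\dots,k-1$.**

1. If $T_j<\tau_{j+1}$, return $x^j$. Otherwise let $v_j=P_{U_j^\perp}\big(Y(\tau_{j+1})-Y(\tau_j)\big)/\sqrt{\Delta_j}$. If $\|v_j\|^2>4n$, return $x^j$.
2. For each probe with $s\le j<t$, let $\Phi(W)$ be its alarm probability when $W_j=W$, $\xi_j\sim\mathcal N(0,P_{U_j})$, and the later vectors $W_i+\xi_i$ are independent $\mathcal N(0,I_n)$. One evaluation of $D$ gives an estimate $\hat\Phi(W)$.
3. Apply the subroutine to $H=U_j^\perp$, $v_j$ and these functions, obtaining $V_j$ and $W_j$. Draw $\xi_j\sim\mathcal N(0,P_{U_j})$.
4. Set $U_{j+1}=U_j+\operatorname{span}(V_j,W_j)$ and extend $Y$. If a probe with horizon $j+1$ raises an alarm, discard the run and restart on the same data with new randomness.

If all rounds are completed, return $x^k$.

### C. Guarantees

**Theorem 1.** *For every $\epsilon\in(0,1)$ there are $c,C>0$, depending only on $\epsilon$, with the following property. Suppose that Assumption 1 holds, that*

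$$m>m_\epsilon:=(1+\epsilon)\,n\,(1-K^{-4}),$$

*and that $1\le k\le cd$. Then C-NR evaluates $D$ at most $Cn^4k^5$ times in expectation. With probability at least $1-Ce^{-cd}$, its output $\hat x$ satisfies*

$$\frac{\|\hat x-x\|}{\sqrt n}\le C(1-c)^k\frac{R}{\sqrt n}+C\frac{\delta}{\sqrt n}+\frac{\sigma_z}{\sigma_a}\sqrt{\frac{m_\epsilon}{m-m_\epsilon}} .$$

The remaining work consists of polynomially many arithmetic operations and Gaussian draws. The algorithm does not need to know $\delta$ or $\sigma_z$. Because $k\le cd$, the first term can be made exponentially small in $d$, but not arbitrarily small.

To compare with [1], take $K=2^r$. Then $m_*\le(4\ln2)\,nr$, and the factor $(2+\sqrt{n/m})^2$ in (1) is absent. If $m\ge80(1+\epsilon)nr$, the noise term is at most $1.7(\sigma_z/\sigma_a)\sqrt{(1+\epsilon)nr/m}$. The corresponding coefficient in (1) exceeds $28$.

As an example, the code in [1] for $b$-sparse vectors in the unit ball has $\delta=1/n$ and $nr=O(b\log n)$. With a $\kappa$-approximate encoder,

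$$m_*\le(4\ln2)\,nr+4n\ln\kappa .$$

The threshold therefore stays at $O(b\log n)$ for $\kappa=1+O(b\log n/n)$. For general codes, the dependence on $\kappa$ and $r$ cannot be improved much.

**Theorem 2.** *For every $\epsilon\in(0,1)$ there are $c,C>0$ with the following property. Let $\kappa\ge1$, $nr\ge1$ and $K=\kappa2^r$. Suppose that $d\ge C\ln(2n)$ and*

$$m\le(1-\epsilon)\,n\,(1-K^{-2}).$$

*Consider any randomized algorithm that receives $(A,y)$ and accesses the code through at most $e^{cd}$ evaluations of $g\circ f$. There are a rate-$r$ code with a $\kappa$-approximate encoder and a unit-norm codeword $x$, both chosen independently of $A$, such that for $z=0$ the output satisfies $\|\hat x-x\|\ge1/K$ with probability at least $1-2e^{-cd}$.*

Earlier examples show that approximate projections can defeat particular iterations [7, Section 3], [6, Section IV-D]. Theorem 2 applies to all black-box algorithms. We do not close the remaining gap between $n(1-K^{-2})$ and $n(1-K^{-4})$.

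## III. Proof of Theorem 1

Constants are chosen in the order $\gamma,\eta,c$. The condition $1\le k\le cd$ makes $d$ as large as needed. The notation $O(\cdot)$ hides constants that depend on $\gamma$ but not on $\eta$.

Call an event *likely* if it fails with probability at most $C'e^{-c'd}$, where $c',C'>0$ depend only on $\epsilon$. An intersection of $O(k)$ likely events is likely. Write

$$e_j=P_{U_j^\perp}x,\qquad \mu_j=\|e_j\|^2 .$$

The sequence $\mu_j$ is nonincreasing, and $\mu_0\le R^2$.

### A. Preliminary lemmas

**Lemma 1.** *If $w\sim\mathcal N(u,\lambda^2I_n)$ with $\lambda>0$, then $\mathbb P(D(w)\le a\|w-u\|)\le a^n$ for all $a>0$.*

*Proof.* Let $a_i=a2^{-\ell_i/n}$. On the set $\{\|w-g(i)\|\le a_i\|w-u\|\}$, the density of $w$ is at most $a_i^n$ times the density of $\mathcal N(g(i),a_i^2\lambda^2I_n)$. This set therefore has probability at most $a^n2^{-\ell_i}$. Sum over $i$. ∎

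**Lemma 2.** *For every horizon $t$, recursion (2) stops at an index $s(t)\ge1$ with $\tau_{s(t)}\ge\gamma\tau_t$. In particular, $t-s(t)\le L$.*

*Proof.* Write the second formula in (2) as $\nu_s=\psi(F_s)$. The function $\psi$ is increasing and $1/d$-Lipschitz, and $\psi(0)=\nu_t$. Splitting the integral where its two branches meet gives

$$\int_0^\infty\frac{\mathrm dF}{\psi(F)^2}=\frac{(1+13\gamma)d}{\nu_t}+\frac{(1+13\gamma)d\,(1-d/n)}{\nu_t}=\frac{(1+13\gamma)m_*}{\nu_t}.$$

Suppose the recursion reaches $s\ge0$. For $s\le j<t$ we have $\nu_{j+1}\le M/\tau_{j+1}$, so

$$\nu_j\le\nu_{j+1}(1+\Delta_j\nu_{j+1}/d)\le(1+3\gamma^2)\nu_{j+1}.$$

Hence

$$\tau_t-\tau_s=\sum_{j=s}^{t-1}\frac{F_j-F_{j+1}}{\nu_{j+1}^2}\le(1+3\gamma^2)^2\int_0^\infty\frac{\mathrm dF}{\psi(F)^2}=\frac{(1+3\gamma^2)^2(1+13\gamma)}{1+15\gamma}\,\tau_t\le(1-\gamma)\tau_t .$$

Thus $\tau_s\ge\gamma\tau_t>\tau_0$, and the recursion stops before reaching $0$. ∎

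**Lemma 3.** *Let $Z_1,Z_2,\dots$ be a finite adapted sequence. Suppose that, given the past, $Z_i$ is centered Gaussian with a covariance of rank at most $b$ and norm at most $a_i$. If the $a_i$ are predictable and $\sum a_i\le a$ for a constant $a>0$, then*

$$\mathbb E\exp\Big(\frac{\|\sum_iZ_i\|^2}{4a}\Big)\le2^{b/2}.$$

*Proof.* Let $\Lambda_i=a+a_1+\dots+a_i\le2a$. For a scalar $X\sim\mathcal N(0,a')$ with $a'\le a_i$,

$$\mathbb E\,e^{(u+X)^2/(2\Lambda_i)}=\Big(1-\frac{a'}{\Lambda_i}\Big)^{-1/2}e^{u^2/(2(\Lambda_i-a'))}\le\Big(\frac{\Lambda_i}{\Lambda_{i-1}}\Big)^{1/2}e^{u^2/(2\Lambda_{i-1})}.$$

Diagonalizing the covariance shows that $\Lambda_i^{-b/2}\exp(\|Z_1+\dots+Z_i\|^2/(2\Lambda_i))$ is a supermartingale. It starts at $a^{-b/2}$, which gives the claim. ∎

### B. The resampling subroutine

The next lemma shows that, for any bounded input, the output is almost as unlikely to raise an alarm as pure noise.

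**Lemma 4.** *If $v$ is fixed and $\|v\|^2\le4n$, then each supplied function satisfies*

$$\mathbb E\,\Phi(W)\le\mathbb E\,\Phi(G)+\frac{12n}{\eta\sqrt N}.$$

*Proof.* Put $u=(i-1)/N$. Given the past and $\Pi_i$, the increment $X_i$ is Gaussian with mean $b_i/N$ and covariance $(1/N-\beta_i)I$, where

$$b_i=\frac{B(1+\eta)-B(u)}{1+\eta-u},\qquad \beta_i=\frac1{N^2(1+\eta-u)}\le\frac1{\eta N^2}.$$

The mean and covariance of the bridge give $\mathbb E\|b_i\|^2\le\|v\|^2+n/\eta\le5n/\eta$.

Set $\rho_{N+1}=0$, so that $\Phi_{N+1}=\Phi$. Conditionally, $W^{(i)}+\sqrt{\rho_{i+1}}\,G$ is Gaussian with mean $W^{(i-1)}+(I-\Pi_i)b_i/N$ and covariance $\rho_iI-\beta_i(I-\Pi_i)$. Its density is at most $(1-\beta_i/\rho_i)^{-n/2}$ times the Gaussian density with the same mean and covariance $\rho_iI$. The total variation distance between these laws is therefore at most $n\beta_i/\rho_i$.

Since $0\le\Phi\le1$, the Hessian of $\Phi_i$ has norm at most $1/\rho_i$. The gradient estimate has mean squared error at most $n/(\rho_iN)$, and it is orthogonal to $(I-\Pi_i)b_i$. Taylor's formula and the Cauchy–Schwarz inequality give

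$$\mathbb E\,\Phi_{i+1}(W^{(i)})-\mathbb E\,\Phi_i(W^{(i-1)})\le\frac{n}{\eta N^2\rho_i}+\frac{5n}{2\eta N^2\rho_i}+\frac1N\sqrt{\frac{n}{\rho_iN}}\sqrt{\frac{5n}{\eta}} .$$

Sum over $i$, using $\sum_i(N\rho_i)^{-1}\le2\sqrt N$ and $\sum_i\rho_i^{-1/2}\le2N$. ∎

The following lemma shows that any signal missing from $W$ can be recovered from the two outputs.

**Lemma 5.** *Let $v=a+G_0$, where $a\in H$ is fixed and $G_0$ is standard Gaussian on a subspace of $H$ of codimension at most one. Fix $a_0\in H$ and $b\in\mathbb R^n$, and put $\alpha=\|a/\sqrt{1+\eta}-a_0\|+\eta\sqrt d$. It is likely that*

$$\|W\|\le\sqrt n+\|a_0\|+\alpha,\qquad |\langle W,b\rangle|\le(\|a_0\|+\alpha)\|b\|,$$

$$\langle W,a_0\rangle\ge\operatorname{dist}\big(a_0,\operatorname{span}(V,W)\big)^2-3\alpha\|a_0\| .$$

*Proof.* Let $a'=a/\sqrt{1+\eta}$. On the subspace supporting $G_0$, the process $B$ is a Brownian motion whose drift is the corresponding component of $a'$. In the remaining direction, if there is one, $B(1)$ has the correct mean and variance $\eta/(1+\eta)$. Given $B(1)$, the path on $[0,1]$ is a Brownian bridge.

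The law of $B$ on $[0,1]$ is thus at most $\sqrt{1+1/\eta}$ times the law of a Brownian motion with drift $a'$. It suffices to prove the lemma under the latter law. Under it, $X_i=a'/N+G_i/\sqrt N$ with independent standard $G_i$.

Let $\bar\Pi=\frac1N\sum_i\Pi_i$, so that $0\preceq\bar\Pi\preceq I$. Then

$$W=(I-\bar\Pi)a'+\tilde G,\qquad V-W=\bar\Pi a'+Z,$$

where

$$\tilde G=\frac1{\sqrt N}\sum_i\big((I-\Pi_i)G_i+\Pi_iG_i'\big),\qquad Z=\frac1{\sqrt N}\sum_i\Pi_i(G_i-G_i').$$

Each $\Pi_i$ is chosen independently of $G_i$ and $G_i'$, so $\tilde G$ is standard Gaussian on $H$. Lemma 3 applies to $Z$ with rank $L^2$ and total variance $2$. It is therefore likely that $\|Z\|\le\eta\sqrt d$, that $\|\tilde G\|\le\sqrt n+\eta\sqrt d$, and that $|\langle\tilde G,u\rangle|\le\eta\sqrt d\,\|u\|$ for $u\in\{a_0,b\}$.

The first two claims follow. For the third, we have

$$\langle W,a_0\rangle\ge\langle(I-\bar\Pi)a_0,a_0\rangle-\alpha\|a_0\|\ge\|(I-\bar\Pi)a_0\|^2-\alpha\|a_0\| .$$

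The distance in the statement is at most $\|a_0-(V-W)\|\le\|(I-\bar\Pi)a_0\|+\alpha$, and it is also at most $\|a_0\|$. Its square is thus at most $\|(I-\bar\Pi)a_0\|^2+2\alpha\|a_0\|$. ∎

### C. The observation path

**Lemma 6.** *In a single run, it is likely that every index $j$ reached satisfies*

$$\frac{(1-\gamma)m_1}{\mu_j+\sigma^2}\le T_j\le\frac{2m}{\mu_j+\sigma^2},\qquad \|x^j-P_{U_j}x\|^2\le16\eta^2\frac dm(\mu_j+\sigma^2).\tag{3}$$

*Moreover, whenever $v_j$ is formed, there are a $\sigma$-field $\mathcal F_j$ and an $\mathcal F_j$-measurable $a_j\in\operatorname{span}(e_j)$ with the following properties. The $\sigma$-field contains the outputs of all earlier rounds. Given $\mathcal F_j$, the vector $v_j-a_j$ is standard Gaussian on $(U_j+\operatorname{span}x)^\perp$. It is likely that, for all such $j$,*

$$\|a_j-\sqrt{\Delta_j}\,e_j\|\le4\eta\gamma^{-2}\sqrt{\Delta_j\mu_j}+2\eta\sqrt d .\tag{4}$$

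*Proof.* Write the noise as $\sigma z'$ with $z'$ standard Gaussian. Put $\bar A=[A,\ z']$ and $\bar x=(x,\sigma)$, so that $y=\bar A\bar x$. Identify $\mathbb R^n$ with $\mathbb R^n\times\{0\}$.

Let $\phi_0,\phi_1,\dots$ be the Gram–Schmidt orthonormalization of $\bar x,h_1,h_2,\dots$. There are at most $2k+1$ of these vectors. If $\bar x$ enters the span of the $h_l$, then $\sigma=0$ and the algorithm almost surely stops with the exact answer $x$. We exclude that final index throughout.

Let $\theta_l$ be $\sqrt{m_1}$ times the coefficient of $\bar x$ in $\phi_l$. On $\operatorname{span}(\bar x,h_1,\dots,h_l)$, the functional that extracts this coefficient has norm $1/\operatorname{dist}(\bar x,\operatorname{span}(h_1,\dots,h_l))$. When $h_1,\dots,h_l$ span $U_j$, this gives

$$\theta_0^2+\dots+\theta_l^2=\frac{m_1}{\mu_j+\sigma^2}.\tag{5}$$

*The second block.* The algorithm uses this block only through the products $\bar A_2\phi_l$. Each $\phi_l$ is orthogonal to its predecessors and is determined before its product is exposed. These products are therefore i.i.d. standard Gaussian columns. Pad them with independent columns to a total of $2k+1$, and let $S$ be the triangular factor in their QR decomposition.

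The entries of $S$ above the diagonal are independent $\mathcal N(0,1)$. Its diagonal entries are chi variables with $m_2,m_2-1,\dots$ degrees of freedom. By Jensen's inequality and comparison with a full Gaussian matrix, the strictly upper part has expected norm at most $2\sqrt{2k+1}$.

Put $\eta'=\eta\sqrt{d/m}\le\eta$. Since $\eta'\sqrt{m_2}\ge\eta\sqrt{\gamma d}$ and $k\le cd$, Gaussian concentration makes it likely that

$$\|S/\sqrt{m_2}-I\|\le\eta'.$$

By the definition of $\hat\theta$, we have $\theta=(S/\sqrt{m_2})^T\hat\theta$ for every initial block of indices. Thus $\|\theta-\hat\theta\|\le\eta\|\hat\theta\|$ on every initial block. With (5), this proves the bounds on $T_j$.

Also $\|S^TS/m_2-I\|\le3\eta'$. For $u=x^j-P_{U_j}x$, the normal equations give

$$(1-3\eta')\|u\|^2\le3\eta'\|u\|\sqrt{\mu_j+\sigma^2}.$$

This completes the proof of (3).

*The first block.* Let $Q$ project onto $\operatorname{span}(q_0,\dots,q_{l-1})^\perp$. We claim that, given all earlier products, $Q\bar A_1$ vanishes on $\phi_0,\dots,\phi_{l-1}$ and is a standard Gaussian map from their orthogonal complement to the range of $Q$. This is clear for $l=0$.

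Assuming the claim, expose the column $Q\bar A_1\phi_l=\chi_lq_l$, and then the row in direction $q_l$. This gives

$$\bar A_1^Tq_l=\chi_l\phi_l+\Gamma_l .$$

Here $\chi_l$ is a chi variable with $m_1-l$ degrees of freedom, and $\Gamma_l$ is an independent standard Gaussian vector on $\operatorname{span}(\phi_0,\dots,\phi_l)^\perp$. The unexposed block remains standard Gaussian, which proves the claim by induction. It is likely that $|\chi_l/\sqrt{m_1}-1|\le\eta$ for all $l$.

Modulo $\operatorname{span}(h_1,\dots,h_l)$, a nonempty segment $l$ of $Y$ therefore has drift $\lambda_lx$, where $\lambda_l=\chi_l\theta_l/(\sqrt{m_1}\,\hat\theta_l)$. On the likely events above, the Cauchy–Schwarz inequality gives

$$\sum_{i\le l}\hat\theta_i^2\,|\lambda_i-1|\le3\eta\sum_{i\le l}\hat\theta_i^2 .$$

View $\lambda$ as a step function of time. Linear interpolation gives $\int_0^\tau|\lambda-1|\le3\eta\tau$ for every $\tau$ in the domain of $Y$. So the average of $\lambda$ over $[\tau_j,\tau_{j+1}]$ is within $4\eta\gamma^{-2}$ of $1$.

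*The noise in $Y$.* Let $E_l=\operatorname{span}(x,h_1,\dots,h_l)\subset\mathbb R^n$. Its orthogonal complement in $\mathbb R^n$ is orthogonal to $\phi_0,\dots,\phi_l$. The noise on segment $l$ thus splits into two independent parts:

- an *outer* part, which is a standard Brownian motion in $E_l^\perp$;
- an *inner* part, which is a centered Gaussian process in $E_l$.

Over a time interval of length $\Delta$, the increment of the inner part has covariance at most $[\Delta^2/\hat\theta_l^2+\Delta(1-\Delta/\hat\theta_l^2)]P_{E_l}=\Delta P_{E_l}$.

Reveal $\chi_l$ and the inner part when the segment is created. Reveal outer increments only when the algorithm reads them. The algorithm's choices depend on the first block only through the vectors $v_i$. Hence the unread outer increments remain conditionally independent Gaussians.

At round $j$, let $E=U_j+\operatorname{span}x$, which contains every existing $E_l$. The total outer increment over $[\tau_j,\tau_{j+1}]$ has independent components on $E^\perp$ and on $E$. The first has covariance $\Delta_jP_{E^\perp}$, and the second has covariance at most $\Delta_jP_E$.

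Let $\mathcal F_j$ contain everything revealed so far, together with the second component. Put $a_j=P_Ev_j$. The asserted conditional law follows.

Finally, apply Lemma 3 to the inner increments in this time window, followed by that second component. The rank is at most $2k+1$, and the total variance is at most $2\Delta_j$. Their sum exceeds $2\eta\sqrt{\Delta_jd}$ in norm with probability at most $2^{k+1}e^{-\eta^2d/2}$. Together with the drift bound, this proves (4). ∎

### D. Completion of the proof

**Step 1: alarms.** Fix $(A,y)$ and a probe $w_{s,t}$. For $s\le j\le t$, let $\Psi_j$ be its alarm probability when $x^s$ and the vectors from rounds before $j$ are kept, and the remaining vectors $W_i+\xi_i$ are replaced by independent standard Gaussians. Set $\Psi_j=0$ if the run does not reach index $j$.

Lemma 1 gives $\Psi_s\le e^{-\gamma d/2}$. Lemma 4 gives $\mathbb E\Psi_{j+1}\le\mathbb E\Psi_j+1/(4kL^2)$. The variable $\Psi_t$ is the indicator of an alarm. There are at most $kL$ probes, so a run is discarded with probability at most

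$$kL\Big(e^{-\gamma d/2}+\frac1{4kL}\Big)\le\frac12 .$$

The expected number of runs is at most two. Each makes at most $kL^2N^2+kL$ calls, which proves the bound on the number of evaluations.

Given $(A,y)$, the final output has the law of a single run conditioned on having no alarm. Its failure probability is thus at most twice the probability that a single run has no alarm and fails. It remains to analyze a run with no alarm on a likely event.

**Step 2: one round.** Apply Lemma 5 conditionally on $\mathcal F_j$, with $a=a_j$, $a_0=\sqrt{\Delta_j}\,e_j$ and $b=\tilde x-x$. Work on the likely event on which its conclusions, (3) and (4) hold for all $j$, together with

$$\|\xi_j\|\le\eta\sqrt d,\qquad\|v_j-a_j\|\le\sqrt n+\eta\sqrt d .$$

Suppose that $\mu_j\le M/\tau_j$ and $\delta^2\le\eta^2d/\tau_j$. Then $\|a_0\|\le\gamma\sqrt{3d}$ and $\alpha=O(\eta)\sqrt d$. In particular $\|v_j\|^2\le4n$, so the norm test does not stop the run. The squared distance in Lemma 5 equals $\Delta_j\mu_{j+1}$. Therefore, if round $j$ is executed,

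$$\|W_j\|\le(1+3\gamma)\sqrt n,\qquad \min\{\langle W_j,x\rangle,\langle W_j,\tilde x\rangle\}\ge\sqrt{\Delta_j}\Big(\mu_{j+1}-O(\eta)\frac d{\tau_j}\Big).\tag{6}$$

In that case $T_j\ge\tau_j$, so (3) also gives

$$\|x^j-P_{U_j}x\|^2\le32\eta^2d/\tau_j.\tag{7}$$

**Step 3: progress.** We prove by induction that every index $t$ reached satisfies

$$\mu_t\le M/\tau_t\qquad\text{if }\ \delta^2\le\eta^2d/\tau_t.\tag{8}$$

If $\tau_t\le d/R^2$, this follows from $\mu_t\le R^2$. Otherwise $t$ is a horizon. Assume $\delta^2\le\eta^2d/\tau_t$, so that (6) and (7) hold for all $j<t$ by the induction hypothesis. Suppose, for a contradiction, that $\mu_t>M/\tau_t=\nu_t$.

Put $\omega=d/\tau_t<R^2$. By Lemma 2, for $s(t)\le s<t$,

$$\gamma\tau_t\le\tau_s\le\tau_t,\qquad\omega\le\nu_{s+1}\le3\omega/\gamma,\qquad\gamma^3\omega\le F_s/d\le9\omega/\gamma^2.\tag{9}$$

We show by backward induction that $\mu_s\ge\nu_s$ for $s(t)\le s\le t$. Assume this for the indices $s+1,\dots,t$. For small $\eta$, (6) and (9) give

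$$\min\{\langle W_j,x\rangle,\langle W_j,\tilde x\rangle\}\ge(1-\gamma)\sqrt{\Delta_j}\,\nu_{j+1}\qquad(s\le j<t).\tag{10}$$

Since $W_j\in U_{j+1}\cap U_j^\perp$, these vectors are mutually orthogonal and orthogonal to $x^s$. Bessel's inequality yields

$$\mu_s-\mu_t\ge\sum_{j=s}^{t-1}\frac{\langle W_j,x\rangle^2}{\|W_j\|^2}\ge\frac{(1-\gamma)^2F_s}{(1+3\gamma)^2n}\ge\frac{F_s}{(1+13\gamma)n}.\tag{11}$$

Next let $p=w_{s,t}-x^s$. The terms $\xi_j$ contribute to $p$ a vector of norm at most $\eta\sqrt{LF_s/d}$. Using (6), (7), (9) and (10), we obtain

$$\|p\|\le(1+4\gamma)\frac{\sqrt{nF_s}}d,\qquad\langle p,\tilde x-x^s\rangle\ge(1-\gamma)\frac{F_s}d-O(\eta)\omega,$$

$$\|\tilde x-x^s\|^2+\delta^2\le\mu_s+O(\eta)\omega .$$

In particular $\|w_{s,t}-x\|=O(\sqrt{n\omega/d})\le\sqrt n\,R$, so Assumption 1 applies to the probe. There was no alarm, and hence

$$\|w_{s,t}-\tilde x\|^2+\delta^2\ge K^{-2}e^{-\gamma d/n}\|p\|^2\ge\Big(1-(1+\gamma)\frac dn\Big)\|p\|^2 .$$

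Expand $w_{s,t}-\tilde x=p-(\tilde x-x^s)$ and insert the three preceding bounds. For $\gamma\le1/200$ and small $\eta$, this gives

$$\mu_s\ge\big[2(1-\gamma)-(1+\gamma)(1+4\gamma)^2\big]\frac{F_s}d-O(\eta)\omega\ge(1-12\gamma)\frac{F_s}d\ge\frac{F_s}{(1+13\gamma)d}.\tag{12}$$

Inequalities (11) and (12) show that $\mu_s\ge\nu_s$. At $s=s(t)$ we get $\mu_s>M/\tau_s$, which contradicts (8) at that earlier index. This proves (8).

**Step 4: the output.** Let $\hat x=x^J$. There are three cases.

*Case 1: $\delta^2>\eta^2d/\tau_J$.* If this inequality already holds at index $0$, then $\mu_J\le R^2\le\delta^2/\eta^2$. Otherwise apply (8) at the last index $t$ with $\delta^2\le\eta^2d/\tau_t$. This gives $\mu_J\le\mu_t\le6d/\tau_{t+1}\le6\delta^2/\eta^2$.

*Case 2: $\delta^2\le\eta^2d/\tau_J$ and $J=k$.* Then (8) gives $\mu_J\le3\gamma^{-1}(1+\gamma^2)^{-k}R^2$.

*Case 3: $\delta^2\le\eta^2d/\tau_J$ and $J<k$.* By (8) and Step 2, the run stopped because $T_J<\tau_{J+1}$. Since $m_1\ge(1-2\gamma)m$, (3) and (8) give

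$$m\mu_J\le\frac{(1+\gamma^2)M}{(1-\gamma)(1-2\gamma)}(\mu_J+\sigma^2)\le M'(\mu_J+\sigma^2),\qquad M'=(1+20\gamma)m_* .$$

Thus $\mu_J\le\sigma^2M'/(m-M')$.

In every case, (3) gives

$$\|\hat x-x\|^2\le(1+16\eta^2)\mu_J+16\eta^2\sigma^2d/m.$$

Since $M'=(1+\epsilon/10)m_*$, for small $\eta$ we have

$$(1+16\eta^2)\frac{M'}{m-M'}+16\eta^2\frac dm\le\frac{m_\epsilon}{m-m_\epsilon}.$$

Taking square roots and substituting $\sigma=\sqrt n\,\sigma_z/\sigma_a$ proves Theorem 1. ∎

## IV. Proof of Theorem 2

We use the covering theorem of Böröczky and Wintsche [14]. For $n\ge4$ and $0<\varphi<\pi/2$, the sphere $S^{n-1}$ can be covered by caps of angular radius $\varphi$ so that no point lies in more than $400\,n\ln n$ caps. Each cap has normalized measure at least $(\sin\varphi)^{n-1}/\sqrt{2\pi n}$. So there is an absolute constant $C_0$ such that at most $\frac12C_0n^2(\sin\varphi)^{-n}$ caps are used.

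Put

$$a=\min\{1,\,2^{-r}(C_0n^2)^{1/n}\},\qquad\rho_0=\sqrt{1-a^2},\qquad\rho=\sqrt{1-a^2/\kappa^2}\ge\rho_0 .$$

Since $d\ge C\ln(2n)$, we have $\rho^2\ge(1-\epsilon/2)d/n$.

If $a<1$, take a covering with $\sin\varphi=a$, and let $\mathcal C_0$ consist of its centers multiplied by $\rho_0/\rho$. If $a=1$, let $\mathcal C_0=\{0\}$. Draw $x$ uniformly from $S^{n-1}$. The codebook $\mathcal C_0\cup\{x\}$ has at most $2^{nr}$ elements.

On input $w$, the code returns a nearest point of $\mathcal C_0$ if $\operatorname{dist}(w,\mathcal C_0)\le\kappa\|w-x\|$, with ties broken by a fixed rule. Otherwise it returns $x$. This encoder is $\kappa$-approximate.

If $\|w\|=t$ and $\langle w,x\rangle\le\rho t$, then

$$\operatorname{dist}(w,\mathcal C_0)^2\le a^2t^2+\frac{\rho_0^2}{\rho^2}(1-\rho t)^2\le\kappa^2\big[(1-\rho^2)t^2+(1-\rho t)^2\big]\le\kappa^2\|w-x\|^2 .\tag{13}$$

The answer to such a query is therefore the nearest point of $\mathcal C_0$.

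Now run the algorithm with an oracle that always returns the nearest point of $\mathcal C_0$. Each query, and the final output, is then a function $w$ of $A$, $Ax$ and the algorithm's randomness. Given these, the component of $x$ in $\ker A$ is uniform on a sphere.

Choose an $(m+1)$-dimensional space containing $w$ and the rows of $A$. The norm of the projection of $x$ onto it has the same law as the norm of its projection onto a fixed space of that dimension. This norm is $1$-Lipschitz in $x$ and has mean at most $\sqrt{(m+1)/n}$. For small $c$, concentration on the sphere gives

$$\mathbb P\Big(\langle w,x\rangle^2>(1-\epsilon/2)\frac dn\|w\|^2\Big)\le e^{-2cd}.$$

With probability at least $1-2e^{-cd}$, this event occurs neither for a query nor for the output. By (13), the run with the actual code then coincides with the simulated run, and

$$\|\hat x-x\|^2\ge1-d/n=K^{-2}.$$

Averaging over $x$ gives a fixed signal, and hence a fixed code, with the stated failure probability. ∎
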